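\documentclass[11pt,a4paper]{article}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf Two-sided stochastic inequalities for losses in
$GI/GI/1/n$ and $GI/M/1/n$ queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the number $L_n$ of losses in a busy period of a queue with
$n$ waiting places with the corresponding number $Y_{n+1}$ of
up-crossings in the infinite-buffer queue. For load $\rho\le1$, Abramov
stated that $L_n\le_{st}Y_{n+1}$ if interarrival times are IHR and
service times are exponential. We prove this, in the hazard rate order,
whenever both are NBU. For exponential service and $\rho\le1$, a
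converse holds for every interarrival distribution: $L_n$ dominates a
binomial thinning of $Y_{n+1}$. We find the best retention probability
that depends only on the decay rate of the queue. Under Cram\'er's
condition and bounds on residual times, explicit two-sided inequalities
are obtained for $GI/GI/1/n$ queues at any load.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:1}
This paper aims to strengthen both sides of the inequality of Abramov
\cite{A06} for the number of losses during a busy period, and to extend
it to non-exponential service times.

We consider the $GI/GI/1/n$ queue, which holds at most $n+1$ customers.
An interarrival time $\tau$ and a service time $\chi$ are positive and
independent. They have distribution functions $A$ and $B$, tails
$\overline A$ and $\overline B$, Laplace-Stieltjes transforms
$\widehat A$ and $\widehat B$, and finite means $1/\lambda$ and $1/\mu$.
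The load is $\rho=\lambda/\mu$. We exclude the trivial case
$\Pb[\tau=\chi]=1$. An arrival and a departure at the same instant cancel
each other, so they neither cause a loss nor end a busy period.

Let $L_n$ be the number of losses in a busy period. Let $Y_j$ be the
number of jumps of the queue length from $j$ to $j+1$ in a busy period
of the $GI/GI/1$ queue with the same $A$ and $B$. Let $Z_j(m)$ be the
size of generation $j$ of the Galton-Watson process with one ancestor
and offspring generating function $1/(1+m-mz)$.

For $\overline A(t)>0$, let $\tau^{(t)}$ have the law of $\tau-t$ given
$\tau>t$, and define $\chi^{(t)}$ likewise. The distribution $A$ is NBU
(NWU) if $\tau^{(t)}\le_{st}\tau$ ($\tau^{(t)}\ge_{st}\tau$) for all such
$t$. This class contains the class IHR (DHR) and is contained in NBUE
(NWUE); see \cite{S}. For nonnegative integer random variables, the
hazard rate order $\xi\le_{hr}\eta$ means that
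\[
\Pb[\xi\ge k+1]\,\Pb[\eta\ge k]\le\Pb[\eta\ge k+1]\,\Pb[\xi\ge k],
\qquad k\ge0.
\]
It implies $\xi\le_{st}\eta$.

The main result of \cite{A06}, its Theorem 4.3 combined with \cite{A01},
concerns the $GI/M/1/n$ queue with $\rho\le1$. For IHR interarrival times
it reads
\begin{equation}\label{1.1}
Z_{n+1}(m_0)\le_{st}L_n\le_{st}Y_{n+1},\qquad
m_0=\frac{\widehat A(\mu)}{1-\widehat A(\mu)},
\end{equation}
and both signs are reversed in the DHR case. The two bounds have means
$m_0^{n+1}$ and $\varphi^{n+1}$, where $\varphi$ is the least positive
root of $z=\widehat A(\mu-\mu z)$. In general their ratio is therefore
exponential in $n$.

For $GI/GI/1/n$ queues, \cite{A06} gives a one-sided bound when one of
$A$, $B$ is NBU and the other is NWU. Later work gives stochastic bounds
for $M/GI/1/n$ queues close to $M/M/1/n$ \cite{Acont} and asymptotic
bounds for loss probabilities \cite{Abounds}. Moments and convex
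orderings of $L_n$ are studied in \cite{P,PRX,W}. Stationary loss
probabilities are compared in \cite{M90}, and martingale bounds for
finite buffers with Markovian input are given in \cite{CPR}. We have not
found the following three results in this literature.

First, if $A$ and $B$ are both NBU and $\rho\le1$ (both NWU, at any
load), then
\[
L_n\le_{hr}Y_{n+1}\qquad\Big(L_n\ge_{hr}Y_{n+1}\Big).
\]
This weakens both distributional assumptions behind the right side of
\eqref{1.1} and strengthens its conclusion.

Second, under Cram\'er's condition and bounds on the residual times, we
place $\Pb[L_n\ge k]$ between two explicit geometric tails at any load.
These determine $\E[L_n]$ for large $n$ up to a factor independent of
$n$. For the $GI/M/1/n$ queue with NBU interarrival times they give
\[
L_n\le_{st}Z_{n+1}(\varphi),
\]
where for $\rho>1$ one takes the root $\varphi>1$. Thus the upper bound
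can also be a classical Galton-Watson process. Its parameter is optimal.

Third, let $c\circ Y$ be the number of successes in $Y$ independent
trials with success probability $c$. For the $GI/M/1/n$ queue with
$\rho\le1$ and NBU interarrival times we obtain
\begin{equation}\label{1.2}
\frac{\rho}{(\e-1)^2}\circ Y_{n+1}\le_{st}L_n\le_{st}Y_{n+1},
\qquad
\frac{\varphi^{n+1}}{2.1}\le\E[L_n]\le\varphi^{n+1}.
\end{equation}
The two lower bounds hold for \emph{every} interarrival distribution
with $\rho\le1$. The constant $(\e-1)^2$ is best possible, and in fact we
find the best retention probability for each value of $\varphi$. The
number $2.1$ cannot be replaced by $2$. For example, for the $D/M/1/n$
queue with $\rho=1$, \eqref{1.1} gives $\E[L_n]\ge(\e-1)^{-n-1}$, while
\eqref{1.2} gives $\E[L_n]\ge0.476$ for all $n$. The left side of
\eqref{1.1} is not superseded in every case: it is exact for $n=0$ and
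for Poisson arrivals.

The three results are proved in Sections \ref{sec:2}, \ref{sec:3} and
\ref{sec:4}, in this order. The last one takes the most work. Section
\ref{sec:4.1} reduces it to an inequality for a renewal sequence, Section
\ref{sec:4.2} estimates that sequence, and Section \ref{sec:4.3} contains
the result itself, Theorem \ref{th-4.5}.

\section{Losses and up-crossings in $GI/GI/1/n$ queues}\label{sec:2}
We construct both queues from two independent renewal processes, with
intervals distributed as $\tau$ and $\chi$. Call their points arrivals
and departures. Let $X(t)$ be $1$ plus the number of arrivals minus the
number of departures in $(0,t]$. Its jumps are $\pm1$. Until it reaches
$0$, $X$ is the queue length of the infinite-buffer system. During the
first busy period of the loss system, the queue length is $X$ minus the
number of losses so far. In particular,
\begin{equation}\label{2.1}
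\Pb[L_n\ge1]=\Pb[Y_{n+1}\ge1].
\end{equation}

Call the points of the two processes epochs, and let $\mathcal F_i$ be
generated by the times and types of the first $i$ epochs. Two standard
facts will be used.

(F1) Suppose that at epoch $i$ the current interarrival and service times
have ages $s$ and $s'$. Given $\mathcal F_i$, their residual parts are
independent and distributed as $\tau^{(s)}$ and $\chi^{(s')}$, and all
later intervals are independent with their original laws. This follows by
induction on $i$, and it extends to stopping times by summation over
their values.

(F2) For any initial level and residual times, with probability 1,
$X(t)\to\infty$ if $\rho>1$, and $\inf_tX(t)=-\infty$ if $\rho\le1$. The
first claim is the law of large numbers. For the second, fix $l$. The
time of arrival $j$ minus the time of departure $j+l$ is a nondegenerate
random walk in $j$ with nonnegative drift, so it is positive for some $j$.

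\begin{thm}\label{th-2.1}
Let $n\ge0$. If $A$ and $B$ are NBU and $\rho\le1$, then
$L_n\le_{hr}Y_{n+1}$. If $A$ and $B$ are NWU, then $L_n\ge_{hr}Y_{n+1}$
for every $\rho$.
\end{thm}

\textit{Proof}. Start $X$ from level $n+1$, with time $u$ to the first
arrival and time $v$ to the first departure. Let $H(u,v)$ be the
probability that it reaches $n+2$ before $0$. With all later intervals
fixed, decreasing $u$ or increasing $v$ can only raise the path. A higher
path reaches $n+2$ no later and reaches $0$ no earlier. Hence $H$ is
nonincreasing in $u$ and nondecreasing in $v$. Put $q=\E[H(\tau,\chi)]$.

Let $A$ and $B$ be NBU. Just after the $k$th loss the loss system holds
$n+1$ customers, a new interarrival time begins, and the service time has
some age $s$. By (F1), the conditional probability of another loss in the
same busy period is $\E[H(\tau,\chi^{(s)})]\le q$. Thus
\begin{equation}\label{2.2}
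\Pb[L_n\ge k+1]\le q\,\Pb[L_n\ge k],\qquad k\ge1.
\end{equation}
After its $k$th jump from $n+1$ to $n+2$, the infinite-buffer queue
returns to $n+1$ by (F2). The first return is a departure. At that epoch
a new service time begins, and the interarrival time has some age $s$.
The conditional probability of another up-crossing in the same busy
period is $\E[H(\tau^{(s)},\chi)]\ge q$. Thus
\begin{equation}\label{2.3}
\Pb[Y_{n+1}\ge k+1]\ge q\,\Pb[Y_{n+1}\ge k],\qquad k\ge1.
\end{equation}
Relations \eqref{2.1}--\eqref{2.3} give $L_n\le_{hr}Y_{n+1}$.

In the NWU case the same argument reverses \eqref{2.2} and \eqref{2.3}.
The load is then immaterial, since a path that does not return to $n+1$
makes no further up-crossing from that level. \ \ \ $\diamondsuit$

\begin{rem}\rm
The assumption on $B$ cannot be dropped. For Poisson arrivals and
$\rho\le1$ we have $\E[L_0]=\rho$ and $\E[Y_1]=1/\widehat B(\lambda)-1$.
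If $B$ is a nontrivial mixture of exponential distributions, Jensen's
inequality gives $\E[Y_1]<\rho$.

Nor can NBU be replaced by NBUE. Take exponential service with $\mu=1$,
and let $\Pb[\tau=1/2]=1/40$ and $\Pb[\tau=20]=39/40$. This law is NBUE,
because $\E[\tau]>19.5$. Here $\E[L_0]=m_0=0.01539\ldots$ and
$\widehat A(1-m_0)=0.01528\ldots<m_0$. Therefore
$\E[Y_1]=\varphi<\E[L_0]$.
\end{rem}

\section{Explicit inequalities for $GI/GI/1/n$ queues}\label{sec:3}
We now bound the tail of $L_n$ without reference to $Y_{n+1}$. Stopping
an exponential martingale and bounding the overshoot is the method of
Kingman \cite{K} and Ross \cite{R} for waiting times. For exponential
martingales of a queue length and its residual times, see also
\cite{M17}. Here the method is applied between successive losses.

We use Cram\'er's condition in the following form.

\smallskip
(C) \emph{Either $\rho\ne1$ and there is a real $\theta\ne0$ with
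$\widehat A(\theta)\widehat B(-\theta)=1$, or $\rho=1$, in which case we
put $\theta=0$.}
\smallskip

Let $\varphi=\widehat A(\theta)$. For exponential service
$\theta=\mu-\mu\varphi$, so this agrees with the notation of Section
\ref{sec:1}. For $\theta\ne0$, define $a(t)$, $b(t)$ and $S(u)$ by
\[
\varphi^{a(t)}=\E\big[\e^{-\theta\tau^{(t)}}\big],\qquad
\varphi^{-b(t)}=\E\big[\e^{\theta\chi^{(t)}}\big],\qquad
S(u)=\frac{\varphi^{-u}-1}{\varphi^{-1}-1}.
\]
For $\theta=0$, put $a(t)=\lambda\E[\tau^{(t)}]$,
$b(t)=\mu\E[\chi^{(t)}]$ and $S(u)=u$.

The functions $a$ and $b$ are positive, and $a(0)=b(0)=1$. If $A$ is NBU
(NWU), then $a\le1$ ($a\ge1$), and the same holds for $B$ and $b$. The
function $S$ is increasing on the real line, with $S(0)=0$ and $S(1)=1$.
The ratio
\[
r(u)=\frac{S(u-1)}{S(u)}=\varphi\Big(1-\frac1{S(u)}\Big)
\]
is increasing for $u>0$.

\begin{thm}\label{th-3.1}
Assume {\rm(C)}, and let $0\le b_-\le b(t)\le b_+<\infty$ for all $t$.
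Let $n\ge0$ and $k\ge1$.

{\rm(i)} If $a(t)\le a_+<\infty$ for all $t$, then
\begin{equation}\label{3.1}
\Pb[L_n\ge k]\le\frac{S(a_+)}{S(n+a_++b_-)}\;r(n+a_++b_+)^{k-1}.
\end{equation}

{\rm(ii)} If $a(t)\ge a_-\ge0$ for all $t$, and $n+a_-+b_-\ge1$, then
\begin{equation}\label{3.2}
\Pb[L_n\ge k]\ge\frac{d}{S(n+a_-+b_+)}\;r(n+a_-+b_-)^{k-1},
\end{equation}
where
\[
d=S(a_-)-\int_{\{\overline A>0\}}S(a_--a(t))\,\overline A(t)\dd B(t)
\]
satisfies $d\ge S(a_-)$ and $d>0$.
\end{thm}

\textit{Proof}. Let $X_i$ be the level, and $U_i$, $V_i$ the residual
interarrival and service times, just after epoch $i$. The difference of
the residual times is constant between epochs.

Suppose $\theta\ne0$. An arrival multiplies
$\varphi^{-X_i}\e^{\theta(V_i-U_i)}$ by a new independent copy of
$\varphi^{-1}\e^{-\theta\tau}$, and a departure multiplies it by a new
independent copy of $\varphi\,\e^{\theta\chi}$. Both factors have mean 1.
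So this sequence is a martingale for the filtration $\mathcal F_i$
enlarged by the residual times. If $\theta=0$, the same holds for
$X_i+\lambda(V_i-U_i)$, whose increments are made up of the terms
$1-\lambda\tau$ and $\mu\chi-1$.

Now take conditional expectations given $\mathcal F_i$ and use (F1). If
$s_i$ and $s_i'$ are the interarrival and service ages, it follows that
for every real $\alpha$ and integer $k$
\[
M_i=S\big(X_i-k+b(s_i')-a(s_i)+\alpha-1\big)
\]
is an $\mathcal F_i$-martingale.

On $\{L_n\ge k\}$, let $\beta_k$ be the value of $b(s_i')$ at the $k$th
loss. Run $M$ from the $k$th loss, or from time 0 if $k=0$, until $X-k$
reaches $0$ or $n+2$. By (F2) this takes finitely many steps. The initial
value is $S(\alpha)$ for $k=0$, and $S(n-1+\alpha+\beta_k)$ for $k\ge1$.
The final value is $S(n+\alpha+\beta_{k+1})$ if another loss occurs.
Otherwise it is $S(\alpha-a(s))$, where $s$ is the interarrival age at
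the end of the busy period. Put
\[
I_k=\E\big[S(n+\alpha+\beta_k);\,L_n\ge k\big],\qquad k\ge1.
\]

(i) Take $\alpha=a_+$. The stopped martingale is bounded below by
$S(-1)$, and $S(\alpha-a(s))\ge0$. Fatou's lemma gives $I_1\le S(a_+)$
and
\[
I_{k+1}\le\E\big[S(n-1+a_++\beta_k);\,L_n\ge k\big]
\le r(n+a_++b_+)\,I_k.
\]
Since $I_k\ge S(n+a_++b_-)\,\Pb[L_n\ge k]$, we obtain \eqref{3.1}.

(ii) Take $\alpha=a_-$. The stopped martingale is bounded above by
$S(n+1+b_+)$, and $S(\alpha-a(s))\le0$. Fatou's lemma now gives
\[
I_{k+1}\ge\E\big[S(n-1+a_-+\beta_k);\,L_n\ge k\big]
\ge r(n+a_-+b_-)\,I_k
\]
and
\[
I_1\ge S(a_-)-\E\big[S(a_--a(s));\,L_n=0\big]\ge d.
\]
In the last step we kept only the event that the first service ends
before the next arrival. Since $I_k\le S(n+a_-+b_+)\,\Pb[L_n\ge k]$, we
obtain \eqref{3.2}.

The integrand in $d$ is nonpositive, so $d\ge S(a_-)$. If $a_-=0$, the
integrand is negative, and $\Pb[\chi<\tau]>0$ by (C). Thus $d>0$ in all
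cases. \ \ \ $\diamondsuit$

\begin{cor}\label{cor-3.2}
Assume {\rm(C)}, and let $a$ and $b$ be bounded. Then
$\E[L_n]/\varphi^n$ stays between two positive constants for $n\ge1$. In
particular, if $A$ and $B$ are NBU and {\rm(C)} holds, then for $n,k\ge1$
\[
\frac{d}{S(n+1)}\,r(n)^{k-1}\le\Pb[L_n\ge k]\le
\frac{1}{S(n+1)}\,r(n+2)^{k-1},
\]
where $d$ is computed with $a_-=0$.
\end{cor}

\textit{Proof}. Sum \eqref{3.1} and \eqref{3.2} over $k$, using
$1/(1-r(u))=\varphi^{u-1}S(u)$. For fixed $u,u'\ge0$ the ratio
$S(n+u)/S(n+u')$ has a positive finite limit, which proves the first
claim. For the second, take $a_-=b_-=0$ and $a_+=b_+=1$.
\ \ \ $\diamondsuit$

\begin{cor}\label{cor-3.3}
Let $B$ be exponential. If $A$ is NBU, then {\rm(C)} holds at every load,
and
\[
Z_{n+1}(m_0)\le_{st}L_n\le_{st}Z_{n+1}(\varphi)
\qquad\mbox{for all }n\ge0.
\]
For each such $A$, this statement fails if $m_0$ is increased or
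$\varphi$ is decreased. If $A$ is NWU and {\rm(C)} holds, as it does for
$\rho\le1$, then both inequalities are reversed.
\end{cor}

\textit{Proof}. Condition (C) asks for a real solution of
$\int_0^\infty\e^{-\theta t}\overline A(t)\dd t=1/\mu$. For $\rho\le1$
there is a solution $\theta\ge0$ by continuity. Let $A$ be NBU. Then
$-\ln\overline A$ is superadditive, so $-t^{-1}\ln\overline A(t)$ tends to
its supremum $\gamma\in(0,\infty]$ as $t\to\infty$. The integral is
therefore finite for $\theta>-\gamma$ and tends to infinity as
$\theta\downarrow-\gamma$. This gives a solution for $\rho>1$.

The comparison with $Z_{n+1}(m_0)$ is the result of \cite{A01}, and it is
an equality for $n=0$. Iteration of the offspring generating function
\cite[Chapter I]{H} gives
\[
\Pb[Z_{n+1}(\varphi)\ge k]=\frac{r(n+2)^{k-1}}{S(n+2)}.
\]
This is the bound of Theorem \ref{th-3.1} with $b_-=b_+=1$ and $a_+=1$
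($a_-=1$ in the NWU case). Finally, $\E[Z_{n+1}(m)]=m^{n+1}$, so in the
NBU case Corollary \ref{cor-3.2} rules out an upper bound with
$m<\varphi$. \ \ \ $\diamondsuit$

\section{A sharp converse inequality for the $GI/M/1/n$ loss
system}\label{sec:4}
From now on $B$ is exponential, $\rho\le1$, and $A$ is otherwise
arbitrary. We choose the unit of time so that $\mu=1$. Then
$0<\varphi\le1$ and $\theta=1-\varphi$. Put
\begin{equation}\label{4.1}
x=\frac{\ln(1/\varphi)}{1-\varphi},\qquad y=\varphi x,\qquad
c(\varphi)=\frac1{(\e^x-1)(\e^y-1)},
\end{equation}
with $x=y=1$ if $\varphi=1$. Write $h=\e^y$.

The number $1/x$ is the logarithmic mean of $\varphi$ and 1, so it lies
in $[\sqrt\varphi,1]$. Hence $x\ge1$ and $y^2\le\varphi\le y\le1$. Since
$\e^x=h/\varphi$,
\begin{equation}\label{4.2}
\frac1{c(\varphi)}=\frac{(h-\varphi)(h-1)}{\varphi}
=x\,(h-\varphi)\,\frac{h-1}{y}>1.
\end{equation}

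\subsection{Two geometric tails}\label{sec:4.1}
The facts about the embedded random walk collected here are classical;
see \cite{T}, and \cite{P} for losses in a busy period. Let $D$ be the
number of points of a unit Poisson process in an interarrival time. Write
$p_k=\Pb[D=k]$ and $F(z)=\E[z^D]=\widehat A(1-z)$. In a busy period of
the $GI/M/1$ queue, the numbers of customers found by successive arrivals
form a random walk with steps $1-D$. It starts at 0 and is stopped at its
first subsequent nonpositive value.

Define $W_0=1$ and
\begin{equation}\label{4.3}
\sum_{j\ge0}W_{j+1}z^j=\frac1{F(z)-z}.
\end{equation}
Equivalently, $W_j=\sum_{k=0}^jp_kW_{j+1-k}$ for $j\ge0$. The walk moves
up by at most 1 at a time. Hence, by optional stopping, from
$j\in\{0,\dots,n\}$ it reaches $n+1$ before being stopped with
probability $W_j/W_{n+1}$. After a loss, the system is in the same state
as after admitting a customer who found $n$ others. Therefore
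\begin{equation}\label{4.4}
\Pb[L_n\ge k]=\frac1{W_{n+1}}\Big(\frac{W_n}{W_{n+1}}\Big)^{k-1},
\qquad \E[L_n]=\frac1{W_{n+1}-W_n}.
\end{equation}

The variable $Y_{n+1}$ counts the visits of the stopped walk to $n+1$. By
the duality lemma \cite[Section XII.2]{F}, its mean equals the
probability that the unstopped walk ever reaches $n+1$, which is
$\varphi^{n+1}$. Put $w_j=\varphi^jW_j$. The Markov property and the
value of the mean give
\begin{equation}\label{4.5}
\Pb[Y_{n+1}\ge k]=\frac1{W_{n+1}}\Big(1-\frac1{w_{n+1}}\Big)^{k-1}.
\end{equation}

If $\Pb[Y\ge k]=pq^{k-1}$ for $k\ge1$, then
$1-\E[z^Y]=p(1-z)/(1-qz)$. Thinning replaces $1-z$ by $c(1-z)$. So
$c\circ Y$ has a tail of the same form, in which $p$ is not increased and
$q/(1-q)$ is multiplied by $c$. Comparing \eqref{4.4} and \eqref{4.5}, we
see that for $0<c\le1$ each of the relations
$c\circ Y_{n+1}\le_{hr}L_n$ and $c\circ Y_{n+1}\le_{st}L_n$ is equivalent
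to
\begin{equation}\label{4.6}
\frac{(w_{n+1}-\varphi w_n)(w_{n+1}-1)}{\varphi w_n}\le\frac1c.
\end{equation}

We shall also use an exponential change of measure. Let $\widetilde\tau$
have the law of $\varphi\tau$ under the measure
$\varphi^{-1}\e^{-\theta\tau}\dd\Pb$. Then
\[
\widetilde F(z):=\E\big[\e^{-(1-z)\widetilde\tau}\big]
=\frac{F(\varphi z)}{\varphi},\qquad
\E\big[\e^{\theta\widetilde\tau/\varphi}\big]=\frac1\varphi.
\]
Two applications of Jensen's inequality give
\begin{equation}\label{4.7}
\E[\widetilde\tau]\le y,\qquad
w_1=\frac1{\E[\e^{-\widetilde\tau}]}\le h.
\end{equation}
(For $\varphi=1$ the first relation is just $\E[\tau]=1$.)

\subsection{Estimates for a renewal sequence}\label{sec:4.2}
We bound the two factors in \eqref{4.6} separately, uniformly in $n\ge1$
and in $A$. Write $\pi_k(t)=\e^{-t}t^k/k!$ and
\[
J=1+\frac{h-1}{\e(\e-1)},\qquad Q(y)=(1+y)\Big(1+\frac{y^2}{20}\Big).
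\]
Both bounds rest on the following lemma.

\begin{lem}\label{lem-4.1}
For $j\ge1$ and $0\le u\le h$, let
$\omega_j(t)=u\sum_{k<j}\pi_k(t)+h\pi_j(t)$. Then, for all $t\ge0$,

{\rm(a)} $\omega_j(t)\le h\,\e^{u/h-1}$;

{\rm(b)} if $u=1$, then $\int_0^t\omega_j(s)\dd s\le Jt$.
\end{lem}

\textit{Proof}. First let $j=1$, so that $\omega_1(t)=\e^{-t}(u+ht)$. Its
maximum is attained at $t=1-u/h$, which gives (a).

Both sides of (b) are affine in $h\in[1,\e]$, so it suffices to check the
endpoints. For $h=1$ we have $\omega_1\le1=J$. For $h=\e$, the function
$\omega_1$ increases on $[0,1-1/\e]$ and decreases afterwards, with
$\omega_1(0)<J$ and $\omega_1(1)=1+1/\e=J$. Hence
$\int_0^t\omega_1(s)\dd s-Jt$ is largest at $t=0$ or $t=1$. Its values
there are $0$ and $\e-2-2/\e<0$.

For $j\ge2$, condition on the $(j-1)$st point $\Gamma$ of a unit Poisson
process. This gives $\omega_j(t)=\E[\omega_1((t-\Gamma)^+)]$, and (a)
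follows. For $u=1$ it also gives
\[
\int_0^t\omega_j(s)\dd s\le\E\big[\min(t,\Gamma)+J(t-\Gamma)^+\big]\le Jt.
\qquad\diamondsuit
\]

\begin{lem}\label{lem-4.2}
For every $n\ge1$,
\[
w_{n+1}-\varphi w_n\le Q(y)\,\frac{h-\varphi}{h-y^2}\le Q(y).
\]
\end{lem}

\textit{Proof}. Put $v_0=w_1$ and $v_j=w_{j+1}-\varphi w_j$ for $j\ge1$.
Let
\[
g(t)=\e^{-\theta t}\,\overline A(t),\qquad G(t)=\int_t^\infty g(s)\dd s,
\qquad f_k=\int_0^\infty g(t)\pi_k(\varphi t)\dd t.
\]
By (C), $g$ is a probability density. So $(f_k)$ is a probability
distribution, and integration by parts shows that its tail is
\[
\overline f_k=\sum_{i>k}f_i=\varphi\int_0^\infty G(t)\pi_k(\varphi t)\dd t.
\]
Its generating function is $f(z)=(1-F(\varphi z))/(1-\varphi z)$. From
\eqref{4.3} we get $\sum_jv_jz^j=\varphi/(1-f(z))$. Hence, for $j\ge1$,
\begin{equation}\label{4.8}
v_j=\sum_{k=0}^jf_kv_{j-k},\qquad
\varphi=\sum_{k=0}^j\overline f_kv_{j-k}.
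\end{equation}
As $f_0<1$, the first identity and induction give
$0\le v_j\le v_0\le h$. Let
\[
v^*=\sup_{j\ge1}v_j,\qquad \Omega=h\,\e^{v^*/h-1}.
\]

Fix $j\ge1$ and put $\omega(t)=\sum_{k=0}^jv_{j-k}\pi_k(\varphi t)$. By
Lemma \ref{lem-4.1}(a), $0\le\omega\le\Omega$. The identities \eqref{4.8}
become
\begin{equation}\label{4.9}
v_j=\int_0^\infty\omega g\dd t,\qquad 1=\int_0^\infty\omega G\dd t.
\end{equation}

We use the second integral to bound the first. Since
$g(t)\le\e^{-\theta t}$, we have $\theta(1-G(t))\le1-\e^{-\theta t}$, and
therefore
\[
g(t)\le\e^{-\theta t}\le\varphi+\theta G(t).
\]
Thus $G\ge\psi(G)g$, where $\psi(s)=s/(\varphi+\theta s)$ is increasing
and concave on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=1$. Define $K$ by
$1/K=\int_0^1\psi(s)\dd s$. Then $K=(1-\varphi)/(1-y)$ for $\varphi<1$,
and $K=2$ for $\varphi=1$. Using $\psi\le1$ and $y^2\le\varphi$, we have
in both cases
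\begin{equation}\label{4.10}
1\le K\le1+y,\qquad h-\varphi=h-1+K(1-y).
\end{equation}

Put $\kappa=v_j/\Omega\le1$. At every point,
\[
\big(\psi(G)-\psi(\kappa)\big)
\big(\omega-\Omega\,1_{\{G\le\kappa\}}\big)\ge0.
\]
Integrate this against $g$, and note that $G$ is uniformly distributed on
$(0,1)$ under the density $g$. With \eqref{4.9} and
$\psi(\kappa s)\ge\kappa\psi(s)$, we obtain
\[
1\ge\int_0^\infty\psi(G)\,\omega g\dd t
\ge\Omega\int_0^\kappa\psi(s)\dd s\ge\frac{\Omega\kappa^2}{K}.
\]
So $v_j^2\le K\Omega$ for all $j\ge1$, that is,
$(v^*)^2\le Kh\,\e^{v^*/h-1}$.

It follows that
\begin{equation}\label{4.11}
v^*\le h\,\e^{K/h-1}.
\end{equation}
Indeed, if $v^*\le K$, this follows from $s\le\e^{s-1}$ at $s=K/h$. If
$K<v^*\le h$, then $v^*\e^{-v^*/h}\ge K\e^{-K/h}$, because $s\e^{-s/h}$
increases on $[0,h]$. Dividing $(v^*)^2\e^{-v^*/h}\le Kh/\e$ by this
inequality gives \eqref{4.11}.

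For $s\ge1$, the logarithmic derivative of $\e^{s/h}/(h-1+s(1-y))$ has
the sign of $hy+s(1-y)-1$, which is nonnegative. Hence \eqref{4.10} and
\eqref{4.11} yield
\begin{equation}\label{4.12}
\frac{v^*}{h-\varphi}\le\frac{h\,\e^{(1+y)/h-1}}{h-y^2}.
\end{equation}
Finally, let $\varepsilon=1-(1+y)\e^{-y}$. This function is convex on
$[0,1]$, so $0\le\varepsilon\le(1-2/\e)y$. The numerator on the right of
\eqref{4.12} equals
\[
(1+y)\frac{\e^{-\varepsilon}}{1-\varepsilon}
\le(1+y)\Big(1+\frac{\varepsilon^2}{2(1-\varepsilon)}\Big)
\le(1+y)\Big(1+\frac{(\e-2)^2}{4\e}\,y^2\Big)\le Q(y).
\]
This proves the first inequality of the lemma. The second holds because
$y^2\le\varphi$. \ \ \ $\diamondsuit$

\begin{lem}\label{lem-4.3}
For every $n\ge1$ we have $w_{n+1}-1\le yJ\,w_n$.
\end{lem}

\textit{Proof}. Let $T_k=\E\big[\int_0^{\widetilde\tau}\pi_k(t)\dd t\big]$.
Then $T_0<1$ and $\sum_kT_kz^k=(1-\widetilde F(z))/(1-z)$. By
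\eqref{4.3}, $\sum_jw_{j+1}z^j=1/(\widetilde F(z)-z)$, whence
\begin{equation}\label{4.13}
w_{j+1}=1+\sum_{k=0}^jT_kw_{j+1-k},\qquad j\ge0.
\end{equation}
Put $\Delta_n=w_{n+1}-1-yJw_n$. Using \eqref{4.13} for $j=n$ and $j=n-1$,
we find
\[
\Delta_n=\sum_{k=0}^{n-1}T_k\Delta_{n-k}
+\Big(\sum_{k=0}^{n-1}T_k+w_1T_n-yJ\Big).
\]
By \eqref{4.7} and Lemma \ref{lem-4.1}(b), the term in brackets is at
most $J\,\E[\widetilde\tau]-yJ\le0$. So
$(1-T_0)\Delta_n\le\sum_{k=1}^{n-1}T_k\Delta_{n-k}$, and $\Delta_n\le0$
follows by induction. \ \ \ $\diamondsuit$

\begin{lem}\label{lem-4.4}
Let $R(y)=(\e^y-y^2)(\e^y-1)/y$. For $0<y\le1$,
\[
Q(y)J\le R(y)\le(\e-1)^2.
\]
\end{lem}

\textit{Proof}. For $k\ge2$, the coefficient of $y^k$ in $R$ is
$(2^{k+1}-1-k(k+1))/(k+1)!$, which is positive. The first two
coefficients are $1$ and $3/2$. Hence $R(y)\le R(1)=(\e-1)^2$, and
\[
R(y)\ge1+\tfrac32y+\tfrac16y^2+\tfrac18y^3+\tfrac{11}{120}y^4
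+\tfrac{11}{240}y^5.
\]
From $h-1\le y+(\e-2)y^2$ we get
$J\le1+0.215y+0.154y^2\le1+y/4+y^2/8$. Therefore
\[
Q(y)J\le1+\tfrac54y+\tfrac{17}{40}y^2+\tfrac3{16}y^3+\tfrac3{160}y^4
+\tfrac1{160}y^5.
\]
Subtracting, and using $2y\le1+y^2$ and $y^3\ge y^4$, we obtain
\[
\begin{aligned}
\frac{480}{y}\big(R(y)-Q(y)J\big)&\ge120-124y-30y^2+35y^3+19y^4\\
&\ge58-92y^2+54y^4.
\end{aligned}
\]
The last expression is positive, since $92^2<4\cdot58\cdot54$.
\ \ \ $\diamondsuit$

\subsection{The two-sided inequality for the number of
losses}\label{sec:4.3}
These estimates show that, for a given $\varphi$, the left side of
\eqref{4.6} is largest for the $D/M/1/0$ queue.

\begin{thm}\label{th-4.5}
Consider the $GI/M/1/n$ queue with $\rho\le1$, and let $c(\varphi)$ be
given by \eqref{4.1}.

{\rm(i)} For every interarrival distribution and every $n\ge0$,
\[
c(\varphi)\circ Y_{n+1}\le_{hr}L_n,\qquad
\E[L_n]\ge\frac{\varphi^{n+1}}{2.1}.
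\]
Moreover, $c(\varphi)\ge\rho/(\e-1)^2$, with equality for $\rho=1$.

{\rm(ii)} For each $\varphi\in(0,1]$ and each $c\in(c(\varphi),1]$, the
inequality $c\circ Y_1\le_{st}L_0$ fails for the queue with deterministic
arrivals and root $\varphi$.

{\rm(iii)} If $A$ is NBU, then for every $n\ge0$
\[
c(\varphi)\circ Y_{n+1}\le_{hr}L_n\le_{hr}Y_{n+1}.
\]
\end{thm}

\textit{Proof}. (i) We verify \eqref{4.6} with $c=c(\varphi)$. For $n=0$
its left side is $(w_1-\varphi)(w_1-1)/\varphi$. Since $1\le w_1\le h$,
this is at most $1/c(\varphi)$ by \eqref{4.2}. For $n\ge1$, Lemmas
\ref{lem-4.2}--\ref{lem-4.4} bound the left side by
\[
\frac{h-\varphi}{\varphi}\cdot\frac{y\,Q(y)J}{h-y^2}
\le\frac{(h-\varphi)(h-1)}{\varphi}=\frac1{c(\varphi)}.
\]

By \eqref{4.4}, $\varphi^{n+1}/\E[L_n]=w_{n+1}-\varphi w_n$. For $n\ge1$
this is at most $Q(1)=2.1$. For $n=0$ it is at most
$\e^y-y^2\le\e-1$.

Jensen's inequality gives
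$\varphi=\E[\e^{-\theta\tau}]\ge\e^{-\theta/\rho}$, so $x\le1/\rho$. By
\eqref{4.2} and Lemma \ref{lem-4.4},
$1/c(\varphi)\le xR(y)\le(\e-1)^2/\rho$. For $\rho=1$ we have $x=y=1$, and
equality holds.

(ii) Take $\tau=x$. Then $\rho=1/x\le1$, the least root is $\varphi$, and
$w_1=\varphi\,\e^x=h$. So the left side of \eqref{4.6} at $n=0$ equals
$1/c(\varphi)$.

(iii) Combine (i) with Theorem \ref{th-2.1}. \ \ \ $\diamondsuit$

\smallskip
Inequalities \eqref{1.2} follow at once. A deterministic interarrival
time is IHR, so $c(\varphi)$ is optimal even within the class treated in
\cite{A06}.

\begin{rem}\rm
For the $D/M/1/n$ queue with $\rho=1$, expansion of \eqref{4.3} gives
$W_j=\sum_{i=0}^{j-1}(-1)^i(j-i)^i\e^{j-i}/i!$ for $j\ge1$. Hence
\[
1/\E[L_4]=2.000057\ldots,\qquad 1/\E[L_5]=2.000005\ldots
\]
So the number $2.1$ in Theorem \ref{th-4.5} cannot be lowered to $2$. We
have not determined its optimal value.

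These values also bear on the proof of \eqref{1.1}. Its right side is
derived in \cite{A06} from Lemma 4.1 of that paper, which implies that
for IHR arrivals the idle period decreases stochastically in $n$. For
$\lambda=\mu=1$, Wald's identity shows that the mean idle period equals
$\E[L_n]$, and here $\E[L_4]<\E[L_5]$. That monotonicity therefore fails
in general. The inequality itself is true, since it is a special case of
Theorem \ref{th-2.1}, whose proof does not use the lemma.
\end{rem}

\end{document}
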